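# A short convergence proof for Xu's LMSER learning algorithm via a single Lyapunov function

Claude

*Autonomous unpublished manuscript*

**Abstract**

The deterministic discrete time (DDT) system of Xu's one unit LMSER algorithm is studied with a constant learning rate. A short proof is given of the convergence theorem of Lv, Yi and Tan, for the same learning rates and the same set of initial vectors. If $v$ is the normalized principal component of the initial vector, then $\|w-v\|^2/(v^{\mathrm T}w)$ shrinks by a fixed factor at every step in the ball $\|w\|^2\le 4/3$. This one inequality gives convergence, the limit, and an exponential rate that does not depend on the initial vector. The published statement has two kinds of counterexamples. The proof shows that there are no others, so it establishes the published conclusion in every case in which that conclusion is true.

*Keywords:* Principal component analysis; Xu's learning algorithm; Deterministic discrete time system; Lyapunov function

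## 1. Introduction

Oja's rule [7] and Xu's least mean square error reconstruction (LMSER) rule [9] train a linear neuron to perform principal component analysis (PCA). When the learning rate is constant, such rules are often studied through their averaged recursions, called DDT systems. This was done for Oja's rule in [10,11] and for Xu's rule by Lv, Yi and Tan [5].

The main result of [5], its Theorem 3, is as follows. Let $\sigma$ be the largest eigenvalue of the correlation matrix, and let the learning rate $\eta$ satisfy $\eta\sigma\le 1/4$. If $\|w(0)\|^2\le 1+1/(2\eta\sigma)$ and $w(0)$ is not orthogonal to the principal eigenspace, then $w(k)$ converges to a unit principal eigenvector. The proof uses six lemmas and two preliminary theorems. It first controls the direction of $w(k)$ by ratios of coordinates, and then its length by a perturbed scalar recursion.

The same two-stage plan is used for rank-one matrix approximation; see [2, Section 2.1]. For Xu's system itself, Ghosh et al. [3, Theorem 1] prove convergence and identify the limit when the correlation matrix is an orthogonal projection, $\|w(0)\|<1$ and $\eta\le 1/5$. In that case the system reduces to two variables. Lyapunov functions have been used for PCA flows [8], for the direction alone in stochastic PCA [1], and for rank-one factorization [6].

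This paper controls direction and length together, by one function that contracts at each step. I have not found this function used for Xu's system before. The set of initial vectors, and the plan of establishing an invariant set and an ultimate bound first, come from [5]. The only outside result used is the spectral theorem.

The statement in [5] needs two corrections. First, certain boundary points are sent to zero in one step. Second, if the correlation matrix is singular, a trajectory may converge to a null vector. The second exception reflects the non-global local minima of the reconstruction error found by Golikov et al. [4].

Section 2 sets up the system. Section 3 bounds its trajectories, and Section 4 proves convergence. Section 5 shows that both exceptions occur and compares the two proofs. Section 6 concludes.

## 2. Formulation and preliminaries

Let $C\ne0$ be a symmetric non-negative definite $n\times n$ matrix, and let $\eta>0$. Xu's DDT system is

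$$w(k+1)=w(k)+\eta\left[(2-\|w(k)\|^2)\,Cw(k)-(w^{\mathrm T}(k)Cw(k))\,w(k)\right]. \tag{1}$$

Let $V_\sigma$ be the eigenspace of the largest eigenvalue $\sigma$, of any dimension, and let $P$ be the orthogonal projection onto it. Let $\lambda$ be the largest eigenvalue below $\sigma$, with $\lambda=0$ if $C=\sigma I$. Put

$$A=\eta C,\qquad a=\eta\sigma,\qquad \gamma=\eta(\sigma-\lambda)\in(0,a].$$

Throughout the paper it is assumed, as in [5], that $a\le 1/4$ and $w(0)\notin V_\sigma^\perp$. Then

$$v=Pw(0)/\|Pw(0)\|$$

is a unit principal eigenvector. For a point $w$ of the trajectory, write

$$s=\|w\|^2,\qquad z=v^{\mathrm T}w,\qquad q=w^{\mathrm T}Aw,\qquad d=as-q .$$

A subscript $k$ denotes the value at time $k$, and a prime denotes the value one step later. Thus (1) reads $w'=w+(2-s)Aw-qw$. Since $PA=aP$, we have $Pw'=\mu Pw$ and $z'=\mu z$, where

$$\mu=1+a(2-s)-q=1+2a(1-s)+d. \tag{2}$$

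Hence $Pw=zv$ along the whole trajectory, and $s-z^2=\|w-Pw\|^2$. The spectral theorem gives

$$az^2\le q\le as,\qquad \|Aw\|^2\le aq,\qquad d\ge\gamma(s-z^2)\ge 0, \tag{3}$$

and $d=0$ exactly when $w\in V_\sigma$.

**Definition 1.** A set is *invariant* if one step of (1) maps it into itself. A number is an *ultimate bound* of a trajectory if it bounds $\|w(k)\|^2$ for all large $k$.

**Lemma 1.** *One has $s'\le s+qB$, where*

$$B=4(1-s)+a(2-s)^2-(4-3s)q, \tag{4}$$

*or equivalently*

$$B=4(1-s)+4a(1-s)^2+(4-3s)d. \tag{5}$$

The proof expands a square and is given in the Appendix.

## 3. Invariant set and ultimate bound

Denote

$$S=\Big\{w:\|w\|^2\le 1+\frac1{2a}\Big\},\qquad S_0=\Big\{w:\|w\|^2\le\frac43\Big\},\qquad E=V_\sigma\cap\partial S .$$

Since $1+1/(2a)\ge3$, the ball $S_0$ lies in the interior of $S$.

**Theorem 1.** *The set $S_0$ is invariant, and $s'\le s-\frac23q$ on $S\setminus S_0$. In particular, $S$ is invariant.*

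**Proof.** On $S_0$, (4) gives $B\le5-4s$. If $s\ge5/4$, then $s'\le s$. If $s<5/4$, then $q\le s/4$ gives

$$s'\le s\left(\tfrac94-s\right)\le\tfrac{81}{64}<\tfrac43 .$$

On $S\setminus S_0$ we have $4a(s-1)\le2$ and $4-3s<0$. So (5) gives $B\le-2(s-1)\le-\frac23$. □

**Lemma 2.** *If $w(0)\in E$, then $w(1)=0$. If $w(0)\in S\setminus E$, then $z_k>0$ for all $k$.*

**Proof.** On $S$, the number $\mu$ is the sum of the non-negative terms $1+2a(1-s)$ and $d$. Thus $\mu>0$ on $S\setminus E$, while $w'=\mu w=0$ on $E$.

If $w\in S\setminus E$ and $z>0$, then $z'>0$ and $q>0$. By Theorem 1, $w'$ lies in the interior of $S$, hence in $S\setminus E$. Since $z_0>0$, induction finishes the proof. □

**Theorem 2.** *Let $w(0)\in S\setminus E$. Then either the trajectory has the ultimate bound $4/3$, or $s_k>2$ for all $k$ and $w(k)$ converges to a nonzero vector in $\ker C$.*

**Proof.** Suppose the trajectory never enters $S_0$. Since $q_k\ge az_k^2>0$, Theorem 1 shows that $s_k$ decreases strictly to a limit $s_\infty$ and that $q_k\to0$. By (2),

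$$z_{k+1}/z_k\to1+a(2-s_\infty).$$

The sequence $z_k$ is positive and bounded, so this limit is at most $1$. Hence $s_k>s_\infty\ge2$.

The component of $w(k)$ orthogonal to $\ker C$ tends to zero, because $q_k\to0$. The component in $\ker C$ converges, because each step multiplies it by $1-q_k\in(0,1)$. □

## 4. Convergence analysis

For $z>0$, define

$$L(w)=\frac{\|w-v\|^2}{v^{\mathrm T}w}=\frac{1+s}{z}-2 .$$

**Lemma 3.** *At every point of the trajectory with $w\in S_0$ and $z>0$,*

$$L(w')\le\left(1-\tfrac29\gamma\right)L(w).$$

**Proof.** Here $q\le1/3$, so $0<\mu\le3/2$ by (2). From (2) and $q=as-d$,

$$(\mu-1)(1+s)-4q(1-s)=2a(1-s)^2+(5-3s)d .$$

Using this identity, Lemma 1 in the form (5), and then (3), we obtain

$$\begin{aligned}
\mu z\,[L(w)-L(w')]&=\mu(1+s)-(1+s')\\
&\ge 2a(1-2q)(1-s)^2+[1+(1-q)(4-3s)]\,d\\
&\ge \tfrac23a(1-s)^2+d\\
&\ge \tfrac\gamma3\left[(1-s)^2+3(s-z^2)\right].
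\end{aligned}$$

The last bracket is at least $1+s-2z=zL(w)$. Indeed, since $s\ge z^2$, the difference is

$$s^2-3z^2+2z\ge z(z-1)^2(z+2)\ge0 .$$

Dividing by $\mu z$ gives $L(w)-L(w')\ge\frac{\gamma}{3\mu}L(w)\ge\frac29\gamma L(w)$. □

**Theorem 3.** *Suppose that $\eta\sigma\le1/4$, $w(0)\in S$ and $w(0)\notin V_\sigma^\perp$. Then $w(k)$ converges exponentially to the unit principal eigenvector $v=Pw(0)/\|Pw(0)\|$, except in the following two cases:*

(i) *$w(0)\in E$. Then $w(k)=0$ for all $k\ge1$.*

(ii) *$C$ is singular and $\|w(k)\|^2>2$ for all $k$. Then $w(k)$ converges to a nonzero vector in $\ker C$.*

*Outside these cases the trajectory enters $S_0$ at some time $N$, and*

$$\|w(k)-v\|^2\le\frac{3}{\|Pw(N)\|}\left(1-\tfrac29\,\eta(\sigma-\lambda)\right)^{k-N}\qquad(k\ge N). \tag{6}$$

**Proof.** Lemma 2 and Theorem 2 give the assertions in (i) and (ii). In all other cases they give the time $N$ and the positivity of every $z_k$. Since $S_0$ is invariant, Lemma 3 yields

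$$\|w(k)-v\|^2=z_kL(w(k))\le z_kL(w(N))\left(1-\tfrac29\gamma\right)^{k-N}\qquad(k\ge N).$$

Finally, $z_k\le\sqrt{4/3}$ and $L(w(N))\le 7/(3z_N)$, so $z_kL(w(N))\le3/z_N$. □

For positive definite $C$, the only exceptional initial vectors are those in $E$, which consists of two points when $\sigma$ is simple. For arbitrary $C$, there is no exception with $\|w(0)\|^2\le2$. If $\|w(0)\|^2\le4/3$, then (6) holds with $N=0$.

## 5. Examples and discussions

Nothing in this section is needed for the proof of Theorem 3.

### 5.1. The two exceptions

Case (i) occurs for every $C$ and every admissible $\eta$. For example, $n=1$, $C=1$, $\eta=1/4$ and $w(0)=\sqrt3$ give $w(1)=0$. In [5], Lemma 2 asserts that the multipliers are strictly positive on all of $S$, but its proof omits the boundary.

Case (ii) occurs on an open set for every singular $C$ and every admissible $\eta$.

**Proposition 1.** *Let $C$ be singular, and write $w=u+p$ with $u\in\ker C$ and $p\perp\ker C$. Then*

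$$U=\left\{w:\ \|w\|^2<3,\ \ \|u\|^2-12\|p\|^2>\tfrac52\right\}$$

*is a nonempty, open, invariant subset of $S$.*

The proof is given in the Appendix.

For example, take $C=\operatorname{diag}(1,0)$, $\eta=1/4$ and $w(0)=(0.1,\,1.7)^{\mathrm T}\in U$. All hypotheses of [5, Theorem 3] hold, yet $\|w(k)\|^2>5/2$ for every $k$. The gap is in the proof of [5, Theorem 2], which infers from the strict decrease of the norm above a threshold that the threshold is eventually reached.

### 5.2. Comparison with the earlier proof

Lemma 3 above replaces five steps of [5]:

1. the lower bound on $w^{\mathrm T}Cw$ (Lemma 3 there);
2. the decay of the ratios of coordinates (Lemma 4);
3. the perturbed scalar recursion and its solution (Lemma 5);
4. the Cauchy sequence argument (Lemma 6);
5. the determination of the length of the limit (in the proof of Theorem 3).

The denominator of $L$ keeps the trajectory away from $V_\sigma^\perp$, which contains every non-principal equilibrium. The numerator measures the errors in direction and length at once, so no error term has to be carried from one stage to another. The invariant set and the ultimate bound come from the same inequality, Lemma 1, that gives the contraction.

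The conclusion is also more precise. The rate in [5, Lemma 5] depends on $w(0)$ and on the smallest nonzero eigenvalue of $C$. The rate in (6) depends only on $\eta(\sigma-\lambda)$.

The function $L$ has a geometric meaning. By the classical distance formula in the half-space model, $L(w)=2(\cosh\rho-1)$, where $\rho$ is the hyperbolic distance from $w$ to $v$ in $\{w:v^{\mathrm T}w>0\}$. So, once in $S_0$, the trajectory approaches $v$ monotonically in this distance.

## 6. Conclusions

The convergence of Xu's one unit DDT system follows from one estimate for the norm and one contracting function. The argument covers all learning rates with $\eta\sigma\le1/4$, the whole ball $S$, multiple principal eigenvalues and singular matrices. It gives the limit and an explicit exponential rate, and it isolates the two ways in which the published statement can fail.

## Appendix

**Proof of Lemma 1.** Let $\Delta=w'-w=(2-s)Aw-qw$. Then

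$$w^{\mathrm T}\Delta=2q(1-s),\qquad \|\Delta\|^2=(2-s)^2\|Aw\|^2-(4-3s)q^2 .$$

Now $s'=s+2w^{\mathrm T}\Delta+\|\Delta\|^2$ and $\|Aw\|^2\le aq$ give the bound with (4). To obtain (5), substitute $q=as-d$ in (4) and use $(2-s)^2-s(4-3s)=4(1-s)^2$. □

**Proof of Proposition 1.** The set $U$ is open and lies in $S$. It contains every $u\in\ker C$ with $5/2<\|u\|^2<3$.

Let $w\in U$, so that $5/2<s<3$ and $0\le q\le3/4$. Then $w'=Mw$, where the symmetric matrix $M=(1-q)I-(s-2)A$ has all its eigenvalues in $[0,1]$. Hence $s'\le s<3$. The matrix $M$ preserves $\ker C$ and its orthogonal complement, and $p^{\mathrm T}Ap=q$. Therefore

$$\|p'\|^2\le p^{\mathrm T}Mp\le\|p\|^2-\tfrac12q,\qquad \|u'\|^2=(1-q)^2\|u\|^2\ge\|u\|^2-6q .$$

Thus $\|u\|^2-12\|p\|^2$ does not decrease, and $w'\in U$. □
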